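# Quantile slopes under dependent censoring: identification and a sixth-root rate in smooth linear models with a covariate-free copula

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Censored data; competing risks; copula; identification; minimax rate; quantile regression.

*MSC 2020:* Primary 62N01; secondary 62G08, 62N03.

*Abstract:* Censored quantile regression usually assumes that the survival and censoring times are conditionally independent. We drop this assumption when both times follow smooth linear quantile models in continuous covariates and are joined by an unknown smooth, covariate-free copula with positive density. Under a monotonicity condition and a second-moment condition on the observed lower tail, the slopes of the conditional quantiles are identified throughout the observable range. One covariate varying over any interval suffices, with no rank condition or exclusion restriction. No moment of order below two suffices, and the linear model for censoring cannot be dropped. The probability level of each quantile is in general only partially identified, and we give sharp bounds when both times range over the real line or over the positive half-line. For sufficiently large classes of infinitely smooth models with regular, light lower tails, the minimax rate for estimating a slope or detecting a covariate effect is $n^{-1/6+o(1)}$. A test with finite-sample level attains this rate.

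## 1. INTRODUCTION

Quantile regression (Koenker & Bassett, 1978) allows a covariate to act differently on short and long survival times. For right-censored outcomes, Portnoy (2003) and Peng & Huang (2008) estimated the coefficient process of a global linear model at the root-$n$ rate. Sun & He (2022) constructed rank scores in that model and used them to test for covariate effects. All these methods require the survival time $T$ and the censoring time $C$ to be independent given the covariates. That assumption is often doubtful, for instance when censoring is death from another cause. Without further structure it cannot be checked (Tsiatis, 1975).

Our starting point is a version of the bootstrap of Sun & He (2022) in which linear quantile models are fitted to both times. Data are then generated as $T=x^\top\beta(U)$ and $C=x^\top\gamma(V)$ from independent uniform variables $U$ and $V$. We ask what can be learned about covariate effects when the joint law of $(U,V)$ is unknown.

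Earlier work on dependent censoring falls into three groups. The first restricts the copula. Ji et al. (2014) used linear quantile models with a known copula. Czado & Van Keilegom (2023) and D'Haen, Van Keilegom & Verhasselt (2024) identified a parametric copula with parametric margins. The second group derives bounds, following Peterson (1976); see Khan & Tamer (2009), Fan & Liu (2018), and Willems, Beyhum & Van Keilegom (2025).

The third group exploits covariates that leave the dependence unchanged. Heckman & Honoré (1989) used large covariate support, and Abbring & van den Berg (2003) used mixed proportional hazards. Shih, Lo & Wilke (2026) and Tedesco (2026) used exclusion restrictions. The closest work is Lee & Lewbel (2013), who identified accelerated failure time models with nonparametric regression functions under a rank condition. We take from them the idea of differentiating the observed survival function in the covariates. In their model the slopes do not vary with time, so different times give different equations for the same unknowns. In quantile regression each time brings one equation and two new unknown slopes.

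We show that the missing information comes from the nonnegativity of the joint density of $(T,C)$. This sign constraint controls the growth in time of a cubic discrepancy between any two models that fit the same data. For smooth linear quantile models in continuous covariates, with a smooth covariate-free copula of positive density, we obtain three main results.

1. The quantile slopes are identified at every parameter value whose observed lower tail satisfies a monotonicity condition and has a finite second moment (Theorem 1). There is no further exceptional set, even with one covariate.
2. The moment order two cannot be lowered. Identification also fails if the censoring quantiles may be quadratic (Theorem 2).
3. Over sufficiently large classes of infinitely smooth models with regular, light lower tails, the minimax rate is $n^{-1/6+o(1)}$ (Theorems 3 and 4). The same procedure attains $n^{-1/2+o(1)}$ wherever the survival and censoring slopes are separated.

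Section 2 states these results, Section 3 gives the counterexamples, and Section 4 discusses limitations. The remaining proofs are in the Appendix.

## 2. METHODOLOGY AND MAIN RESULTS

### 2.1. Problem Setting

Let $Z$ take values in an open set $\mathcal Z\subset\mathbb R^d$, $d\ge1$, and write $x=(1,z^\top)^\top$. Given $Z=z$, assume

$$T=x^\top\beta(U),\qquad C=x^\top\gamma(V), \tag{1}$$

where $(U,V)$ has uniform margins and is independent of $Z$. Equivalently, both conditional quantile functions are linear and the conditional copula does not depend on $z$. We observe $Z$, $Y=\min(T,C)$ and $\Delta=\mathbb I(T\le C)$.

Put $K(u,v)=P(U>u,V>v)$. A dot denotes differentiation in the quantile level, and $K_1,K_2,K_{12}$ denote partial derivatives. Let $\mathcal M$ consist of all $\theta=(\beta,\gamma,K)$ satisfying the following conditions.

**(C1)** The functions $\beta,\gamma$ are twice continuously differentiable on $(0,1)$, with $x^\top\dot\beta>0$ and $x^\top\dot\gamma>0$ for all $z\in\mathcal Z$.

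**(C2)** The function $K$ is twice continuously differentiable on $(0,1)^2$, and $K_{12}>0$.

Two models are *equivalent* if they give the same law of $(Y,\Delta)$ at every $z\in\mathcal Z$. A tilde marks the quantities of a second model.

Let $u(z,y)$ and $v(z,y)$ be the conditional distribution functions of $T$ and $C$. Let $\beta_1,\gamma_1\in\mathbb R^d$ be the slope parts of $\beta,\gamma$. Our targets are the *quantile slopes*

$$b(z,y)=\beta_1\{u(z,y)\},\qquad g(z,y)=\gamma_1\{v(z,y)\}.$$

Thus $b(z,y)$ is the covariate effect on the quantile of $T$ that passes through time $y$ at $z$. Knowing it determines that entire quantile hyperplane. We write $w=b-g$.

### 2.2. Balance Equations and a Comparison Inequality

Given $z$, the ranges of $T$ and $C$ are open intervals $(t_-,t_+)$ and $(c_-,c_+)$. Denote their intersection by $I(z)=(y_-,y_+)$. It is nonempty exactly when $0<P(\Delta=1\mid z)<1$. In that case the uncensored and censored times fill $(t_-,y_+)$ and $(c_-,y_+)$, so the observed law determines $t_-$, $c_-$ and $I(z)$.

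Let $F_\delta(z,y)=P(Y\le y,\Delta=\delta\mid z)$ and $S=1-F_0-F_1$. A prime denotes differentiation in $y$. On the open set $\{(z,y):y\in I(z)\}$, the sub-densities $f_\delta=F_\delta'$ are positive and continuously differentiable. Define the observable functions

$$f=f_0+f_1,\qquad \pi=f_1/f,\qquad h=f_0f_1/f.$$

Let $\kappa(z,y)>0$ be the unobserved conditional density of $(T,C)$ at $(y,y)$.

In the next lemma, $z$ is restricted to a line parametrized by arc length, and $b,g,w$ are the components along that line.

**Lemma 1.** *Under (C1) and (C2), with $m=S_z/f$,*

$$b=m+(1-\pi)w,\qquad g=m-\pi w, \tag{2}$$

*and*

$$
\begin{aligned}
(hw)'+\kappa w&=A:=-\partial_zf_1-(\pi S_z)',\\
(hw^2)'+\kappa w^2&=B:=-S_{zz}-(S_z^2/f)'.
\end{aligned}\tag{3}
$$

The functions $m,A,B$ are observable, so it remains to determine $w$. Eliminating $\kappa$ gives $hww'=B-Aw$. This equation is singular where $w=0$, and it has no initial value when $y_-=-\infty$. The next lemma handles both difficulties by retaining the sign of $\kappa$.

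**Lemma 2.** *Let $h>0$, $w$ and $\tilde w$ be continuously differentiable on an interval, and let $\kappa,\tilde\kappa\ge0$. Define*

$$r_j=\{h(w^j-\tilde w^j)\}'+\kappa w^j-\tilde\kappa\tilde w^j\quad(j=1,2),$$

$$\sigma=|w|+|\tilde w|,\qquad \Psi=h\,|w-\tilde w|\,\sigma^2.$$

*Then $\Psi$ is locally Lipschitz and, almost everywhere,*

$$\Psi'\le-2\frac{h'}h\,\mathbb I(w\tilde w<0)\,\Psi+3\sigma^2|r_1|+2\sigma|r_2|. \tag{4}$$

### 2.3. Identification

Fix $z_0\in\mathcal Z$. The following conditions involve only the observed law at $z_0$.

**(C3)** The interval $I(z_0)$ is nonempty, and $h(z_0,\cdot)$ is monotone on $(y_-,y_1)$ for some $y_1\in I(z_0)$.

**(C4)** $E\{\min(Y,0)^2\mid Z=z_0\}<\infty$.

The monotonicity in (C3) holds, for example, if both sub-densities increase near $y_-$. Condition (C4) is automatic for positive times. On the logarithmic scale it restricts only the lower tail.

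**Theorem 1.** *Let $\theta\in\mathcal M$ satisfy (C3) and (C4), and let $\tilde\theta\in\mathcal M$ be equivalent to it. Then, at $z_0$,*

$$\tilde b=b\ \text{ on }(t_-,y_+),\qquad \tilde g=g\ \text{ on }(c_-,y_+).$$

*Moreover, $\tilde\kappa=\kappa$ at every $y\in I(z_0)$ where $w\ne0$.*

For a set $J$ of covariates, consider the hypothesis studied by Sun & He (2022),

$$H_0:\ \beta_{1J}(\tau)=0\ \text{ for all }\tau<\tau_U,$$

here with $\tau_U=P(T<y_+\mid z_0)$. It says that $b_J(z_0,\cdot)=0$ on $(t_-,y_+)$. Theorem 1 therefore shows that the observed law determines whether $H_0$ holds. Independent censoring also becomes refutable. It forces $\kappa=f_0f_1/S$, and $\kappa$ is identified wherever $w\neq0$.

**Theorem 2.** *Let $d=1$.*

*(i) For every $0<k<2$, there are an interval $\mathcal Z\ni0$ and two equivalent models in $\mathcal M$ that satisfy (C3) at $0$ and have $E(|Y|^k\mid z)<\infty$, with $\beta_1\equiv0$ in the first model and $\beta_1>0$ in the second.*

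*(ii) The same holds for every $k>0$ if the quantiles of $C$ in the second model may be quadratic in $z$.*

Theorem 1 recovers the quantile hyperplanes but not the level $\tau$ attached to each. The next result describes this remaining ambiguity. Define

$$
\begin{aligned}
\varphi_-(\tau)&=\int_0^\tau\sup_{z\in\mathcal Z}\big[f_1\{z,x^\top\beta(t)\}\,x^\top\dot\beta(t)\big]\,dt,\\
\varphi_+(\tau)&=\sup_{t<\tau}\inf_{z\in\mathcal Z}P\{Y\le x^\top\beta(t)\mid z\}.
\end{aligned}
$$

These expressions combine bounds of the type in Peterson (1976) and Bedford & Meilijson (1997) along the identified hyperplanes. Their values at a given hyperplane do not depend on how the curve $\beta$ is parametrized.

**Proposition 1.** *Assume the conditions of Theorem 1. Suppose that $T$ and $C$ both have range $\mathbb R$ for all $z$, or both have range $(0,\infty)$ for all $z$. Every equivalent model has $\tilde\beta\circ\varphi=\beta$ for an increasing bijection $\varphi$ of $(0,1)$ with $\varphi_-\le\varphi\le\varphi_+$. For each $\tau$, every value strictly between the bounds is attained by an equivalent model, and*

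$$\varphi_+(\tau)-\varphi_-(\tau)\le\inf_{z\in\mathcal Z}P(\Delta=0\mid z).$$

### 2.4. A Model-Based Test

We now observe $n$ independent copies of $(Z,Y,\Delta)$. Take $\mathcal Z=(-2,2)^d$ and $z_0=0$. Assume that $Z$ has a fixed, unknown density bounded away from zero on $[-1,1]^d$. Write $\langle y\rangle=1+|y|$.

Given constants $M\ge1$ and $M_1,M_2,\ldots$, let $\Theta\subset\mathcal M$ be defined by the following conditions for $\delta=0,1$.

**(D1)** Both times have range $\mathbb R$ for all $z$, and $\|b(0,0)\|,\|g(0,0)\|\le M$.

**(D2)** For every $k\ge1$, all partial derivatives of $F_\delta$ of order $k$ exist and are bounded by $M_k$ on $\mathcal Z\times\mathbb R$.

**(D3)** At $z=0$ and $y\le M$, we have $f_\delta\le M\exp(y/M)$ and $\|\nabla_{z,y}f_\delta\|\le M\langle y\rangle^Mf_\delta$.

**(D4)** The function $h(0,\cdot)$ is nondecreasing on $(-\infty,-M]$, and $h(0,0)\ge1/M$.

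For example, any linear model for $(T,C)$ with nondegenerate bivariate normal errors belongs to $\Theta$ for suitable constants. No separation between $b$ and $g$ is imposed.

For a candidate $\theta\in\Theta$, let

$$D_n(\theta)=\sup_{R,y,\delta}\Big|\frac1n\sum_{i:Z_i\in R}\big\{\mathbb I(Y_i\le y,\Delta_i=\delta)-F^\theta_\delta(Z_i,y)\big\}\Big|,$$

where $R$ ranges over axis-parallel rectangles in $[-1,1]^d$. We use the usual inversion of exact tests.

**Step 1:** For each candidate $\theta$, keep the $Z_i$ fixed and generate responses from (1), drawing the pairs $(U_i,V_i)$ from its copula. Let $c_n(\theta)$ be the $(1-\alpha)$-quantile of the resulting law of $D_n(\theta)$.

**Step 2:** Form $\mathcal C_n=\{\theta\in\Theta:D_n(\theta)\le c_n(\theta)\}$.

**Step 3:** Reject $H_0$ if no member of $\mathcal C_n$ satisfies it.

For point estimation, take $\hat\theta\in\Theta$ with $D_n(\hat\theta)\le\inf_\Theta D_n+1/n$. Error probabilities are understood as outer probabilities where necessary.

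### 2.5. Asymptotic Properties

**Theorem 3.** *Fix $\alpha\in(0,1)$ and $\zeta>0$.*

*(i) For every $n$ and $\theta\in\Theta$, the set $\mathcal C_n$ contains $\theta$ with probability at least $1-\alpha$. Hence the test has level $\alpha$ over $\Theta$.*

*(ii) With probability tending to one uniformly over $\theta\in\Theta$, every $\tilde\theta\in\mathcal C_n\cup\{\hat\theta\}$ satisfies*

$$\|\tilde b(0,y)-b(0,y)\|\le n^\zeta\min\Big\{n^{-1/6},\ \frac{n^{-1/2}}{\|w(0,y)\|^2}\Big\}\quad\text{for all }|y|\le M. \tag{5}$$

*In particular, the power tends to one uniformly over alternatives in $\Theta$ with $\sup_{|y|\le M}\|b_J(0,y)\|\ge n^{-1/6+\zeta}$.*

**Theorem 4.** *Let $J$ be nonempty. There are constants $M,M_1,M_2,\ldots$ such that the following holds for these and all larger constants. For large $n$, there are $\theta_n,\tilde\theta_n\in\Theta$ with*

$$b\equiv0,\qquad \sup_{|y|\le M}\|\tilde b_J(0,y)\|\ge n^{-1/6}\exp(-\sqrt{\log n}),$$

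*whose $n$-sample laws have total variation distance tending to zero.*

No test has asymptotic power above its level against this sequence. No estimator has error below half this separation with probability tending to one under both models. Thus $n^{-1/6+o(1)}$ is both the minimax estimation rate and the detection boundary, in the supremum norm over $|y|\le M$. The exponent $1/6$ also arises in the different problem of estimating two-component mixtures (Heinrich & Kahn, 2018).

## 3. AN EXAMPLE: WHERE IDENTIFICATION FAILS

We prove Theorem 2 using bivariate max-stable distributions. Choose $a>0$, $\eta\in(0,1/2)$ and $r\ge0$ with

$$1-\eta+r>a/2. \tag{6}$$

For $z$ near zero, put

$$\mu_1=1,\qquad \mu_2=1-\eta z,\qquad \nu_1=1-z,\qquad \nu_2=1-(1-\eta)z+\eta rz^2.$$

Model $i$ will be $T=-\mu_i(z)E_1$ and $C=-\nu_i(z)E_2$, with positive errors whose joint law depends on $i$.

Let $P_i,Q_i$ be the logarithmic derivatives of $\mu_i,\nu_i$. At zero, $P_1-P_2=Q_2-Q_1=\eta$. Near zero there is therefore a unique $\pi(z)\in(0,1)$ for which $\pi P_i+(1-\pi)Q_i$ does not depend on $i$. Direct differentiation gives $\pi(0)=1/2$ and $(\log\pi)_z(0)=1-\eta+r$. Define $\Lambda$ by

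$$\Lambda(0)=1,\qquad (\log\Lambda)_z=a\{\pi P_i+(1-\pi)Q_i\}.$$

Fix $i$. Since $0<P_i(0)-Q_i(0)\le1$, the ratio $\mu_i/\nu_i$ has positive derivative near zero. Hence the equation $\ell(\mu_i^a,\nu_i^a)=\Lambda$ defines, near the diagonal, a smooth function of the form $\ell(s,t)=t\lambda(s/t)$. Differentiating this equation and using Euler's identity gives

$$\mu_i^a\,\ell_1(\mu_i^a,\nu_i^a)=\pi\Lambda.$$

The logarithmic derivative of $\pi\Lambda/\mu_i^a$ at zero equals $1-\eta+r-a\{P_i(0)-Q_i(0)\}/2$, which is positive by (6). Consequently $\lambda(1)=1$, $\lambda'(1)=1/2$ and $\lambda''(1)>0$.

Extend $\lambda$ to $(0,\infty)$ by multiplying $\lambda''$ by a smooth cutoff equal to one near $1$, keeping $\lambda(1)$ and $\lambda'(1)$. If the cutoff has small enough support, then $\ell_1,\ell_2\in[1/4,3/4]$ and $\ell_{12}\le0$ everywhere. It follows that

$$P(E_1\le s,E_2\le t)=\exp\{-\ell(s^{-a},t^{-a})\}$$

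defines a law with Fréchet margins. Its density is smooth and positive, because $\ell_1\ell_2-\ell_{12}>0$.

For small $|z|$ and $y<0$, both models give

$$S(z,y)=\exp\{-\Lambda(z)|y|^{-a}\},\qquad f_1(z,y)=\pi(z)f(z,y).$$

They are equivalent, satisfy (C3), and have all moments of order below $a$. The survival slope is zero in the first and positive in the second. For (i), take $k<a<2$, $r=0$ and $\eta$ small. For (ii), take $r=a>k$. ∎

## 4. CONCLUDING REMARKS

A linear quantile model for censoring can replace the independence assumption as the source of identification for quantile slopes, under the conditions above. The worst-case cost in smooth classes is a change from the root-$n$ rate to the sixth-root rate.

The copula must not depend on the continuous covariates whose effects are studied. Theorem 1 can be applied conditionally on any other covariates, which may affect the margins and the copula freely, but it does not then identify their effects. We have not shown that the monotonicity in (C3) is necessary. The procedure in Section 2.4 requires smoothness bounds and a search over an infinite-dimensional class. An efficient algorithm and exact rates under finite smoothness remain open.

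## APPENDIX: PROOFS

**Proof of Lemma 1.** Differentiating $x^\top\beta(u)=y$ gives $u_z=-bu'$. Likewise $v_z=-gv'$. Since $b$ is a function of $u$ and $g$ is a function of $v$,

$$b_z+bb'=0,\qquad g_z+gg'=0. \tag{A1}$$

We have $S=K(u,v)$, $f_1=-K_1u'$, $f_0=-K_2v'$ and $\kappa=K_{12}u'v'$. Hence

$$S_z=f_1b+f_0g,\qquad \partial_zf_1+(f_1b)'=-\kappa w. \tag{A2}$$

For the second identity, its left side equals $-\partial_z(K_1u')+(K_1u_z)'=K_{12}(u_zv'-u'v_z)$.

The rest of the proof uses only (A1), (A2) and $f=-S'$. The first identity in (A2) gives (2). Since $f_z+(S_z)'=0$, we also have $\partial_zf_0+(f_0g)'=\kappa w$. Differentiating $S_z$ in $z$ now gives

$$S_{zz}=-(f_1b^2+f_0g^2)'-\kappa w^2.$$

Substitute $f_1b=\pi S_z+hw$ in (A2), and $f_1b^2+f_0g^2=S_z^2/f+hw^2$ in the last display, to obtain (3). ∎

**Proof of Lemma 2.** Put $e=w-\tilde w$ and $s=w+\tilde w$. By definition,

$$(he)'=r_1-\kappa w+\tilde\kappa\tilde w,\qquad (hes)'=r_2-\kappa w^2+\tilde\kappa\tilde w^2. \tag{A3}$$

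Therefore

$$(hes^2)'=2s(hes)'-s^2(he)'=2sr_2-s^2r_1-es(\kappa w+\tilde\kappa\tilde w).$$

On $\{w\tilde w\ge0\}$, we have $\Psi=|hes^2|$ and $s(\kappa w+\tilde\kappa\tilde w)\ge0$. Two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. Thus $\Psi'\le\sigma^2|r_1|+2\sigma|r_2|$ almost everywhere on this set.

On the open set $\{w\tilde w<0\}$, we have $\sigma=|e|$ and $\Psi=|he|^3/h^2$. Both $w$ and $-\tilde w$ have the sign of $e$, so (A3) gives $|he|'\le|r_1|$. Hence $\Psi'\le3\sigma^2|r_1|-2(h'/h)\Psi$. ∎

**Proof of Theorem 1.** It suffices to treat each line through $z_0$ separately. Choose $r>0$ such that $\mathcal Z$ contains the closed ball of radius $r$ about $z_0$. Condition (C1) at $z_0\pm r$ gives $r|\dot\beta_1|\le x_0^\top\dot\beta$, and similarly for $\gamma$. Thus, at $z_0$ and in either model,

$$|b'|\le1/r,\qquad |g'|\le1/r. \tag{A4}$$

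The two models share $I,h,m,\pi,A,B$. So Lemma 2 applies on $I(z_0)$ with $r_1=r_2=0$. We first show that $\Psi$ vanishes near $y_-$.

*Infinite endpoint.* Suppose $y_-=-\infty$. Since $0<h\le f$ is integrable, (C3) forces $h$ to be nondecreasing in the lower tail. By (4), $\Psi$ is nonincreasing there. By (A4), $\Psi=O(f|y|^3)$, and (C4) implies $\liminf_{y\to-\infty}f|y|^3=0$. Since $\Psi\ge0$, it vanishes in the lower tail.

*Finite endpoint.* Suppose $y_-$ is finite. By symmetry, assume $c_-=y_-$. By (A4), the limit $g(z_0,y_-+)$ exists. Letting the quantile level tend to zero gives

$$c_-(z)=y_-+(z-z_0)\,g(z_0,y_-+).$$

The observed law determines $c_-(z)$ near $z_0$, so it determines this limit. If $t_-=y_-$, the same argument applies to $b$. If $t_-<y_-$, then $S=1-u$ near $(z_0,y)$ for each $y\in(t_-,y_-)$. This identifies $b=S_z/f$ on that interval and, by continuity, at $y_-$.

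In either case $w$ and $\tilde w$ have a common limit $w_-$ at $y_-$. By (A4), $\Psi=O\{f\cdot(y-y_-)\}$. Integrability of $f$ gives

$$\liminf_{y\downarrow y_-}f\cdot(y-y_-)=0.$$

If $w_-\ne0$, or if $h$ is nondecreasing near $y_-$, then (4) makes $\Psi$ nonincreasing near $y_-$. Hence it vanishes there. Otherwise $w_-=0$ and $h$ is nonincreasing. Then $\sigma=O(y-y_-)$, and (4) makes $h^2\Psi$ nonincreasing. Since $h^2\Psi=O[\{f\cdot(y-y_-)\}^3]$, it again vanishes near $y_-$.

*Conclusion.* The ratio $h'/h$ is locally bounded on $I(z_0)$. Gronwall's inequality therefore extends $\Psi=0$ to all of $I(z_0)$. Thus $w=\tilde w$, and (2) gives $b=\tilde b$ and $g=\tilde g$. Finally, (3) gives $(\kappa-\tilde\kappa)w=0$ in every direction. ∎

**Proof of Proposition 1.** An equivalent model has the same ranges, because $t_-$, $c_-$ and $y_+=\infty$ are observable. Put $\varphi(\tau)=\tilde u\{z_0,x_0^\top\beta(\tau)\}$. Theorem 1 gives $\tilde\beta\circ\varphi=\beta$, so $\varphi(t)=\tilde u\{z,x^\top\beta(t)\}$ for every $z$. The inequalities $\tilde u'\ge f_1$ and $\tilde u\le1-S$, together with continuity of $\varphi$, give the bounds.

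Let $v_*(t)=\inf_zv\{z,x^\top\beta(t)\}$, which is nondecreasing. A subject whose ranks lie in $N=\{(u,v):v<v_*(u)\}$ is censored at every $z$, and the observation then depends only on $V$. Define two disjoint open subsets of $N$ by

$$O_-=\{u<\tau,\ v<v_*(u-)\},\qquad O_+=\{u>\tau,\ v<v_*(\tau-)\}.$$

The integrand defining $\varphi_-$ equals $P\{V>v_*(t)\mid U=t\}$ for almost every $t$. Also $\varphi_+(\tau)=1-K\{\tau,v_*(\tau-)\}$. Hence

$$\varphi_\pm(\tau)=\tau\pm P\{(U,V)\in O_\pm\},$$

which proves the bound on the width.

For sharpness, choose a smooth function $k_0$ with compact support in $O_-$ and $0\le k_0<K_{12}$. Its integral can be any nonnegative number below the probability of $O_-$. Let $q$ be a smooth density with compact support in $(\tau,1)$. Replace the density of $(U,V)$ by

$$K_{12}(u,v)-k_0(u,v)+q(u)\int k_0(t,v)\,dt.$$

This moves mass within $N$ without changing $V$, so it preserves the observed law. Let $\varphi$ be the new distribution function of $U$. It is smooth with positive derivative. Replacing $U$ by $\varphi(U)$ and $\beta$ by $\beta\circ\varphi^{-1}$ gives an equivalent member of $\mathcal M$ with $\varphi(\tau)=\tau-\iint k_0$.

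For the upper side, take $k_0$ supported in $O_+$. There is $\tau'<\tau$ such that $v<v_*(\tau')$ on its support. Taking $q$ supported in $(\tau',\tau)$ gives $\varphi(\tau)=\tau+\iint k_0$. ∎

In what follows, $\lesssim$ hides constants that do not depend on $n$ or on the models in $\Theta$.

**Lemma 3.** *Let $\theta,\tilde\theta\in\Theta$ and $0<\varepsilon\le1/2$. Suppose that $F_\delta-\tilde F_\delta$ and its partial derivatives of orders one and two are bounded by $\varepsilon$ on $\{0\}\times\mathbb R$, for $\delta=0,1$. There is $k$, depending only on $M$, such that with $\bar\varepsilon=\varepsilon\log^k(1/\varepsilon)$,*

$$\|\tilde b(0,y)-b(0,y)\|\lesssim\min\{\bar\varepsilon^{1/3},\ \bar\varepsilon/\|w(0,y)\|^2\},\qquad |y|\le M.$$

**Proof.** Work at $z=0$, in any unit direction, with $y\le M$. By (D1) and (A4), $|m|+|\tilde m|+\sigma\lesssim\langle y\rangle$ and $|\tilde w'|\lesssim1$. The identities $f_1=\pi f$ and $S_z=mf$ give

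$$f|\pi-\tilde\pi|\lesssim\varepsilon,\qquad f|m-\tilde m|\lesssim\varepsilon\langle y\rangle,\qquad |h-\tilde h|\lesssim\varepsilon. \tag{A5}$$

Expanding the derivatives,

$$
\begin{aligned}
A&=-\partial_zf_1+\pi f_z-mf_1'+\pi mf',\\
B&=-S_{zz}+2mf_z+m^2f',\\
h'&=(1-\pi)^2f_1'+\pi^2f_0'.
\end{aligned}
$$

Apart from $S_{zz}$, each term has the form $P(\pi,m)D$. Here $P$ is a polynomial and $D$ is a first derivative of $f_0$, $f_1$ or $f$. Its difference between the models is

$$\{P(\pi,m)-P(\tilde\pi,\tilde m)\}D+P(\tilde\pi,\tilde m)(D-\tilde D).$$

By (D3), $|D|\lesssim\langle y\rangle^Mf$. Hence (A5) bounds each of $|A-\tilde A|$, $|B-\tilde B|$ and $|h'-\tilde h'|$ by a constant times $\varepsilon\langle y\rangle^{M+2}$.

Apply Lemma 2 with the function $h$ of the first model. By Lemma 1,

$$r_1=A-\tilde A-\{(h-\tilde h)\tilde w\}',\qquad r_2=B-\tilde B-\{(h-\tilde h)\tilde w^2\}',$$

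so $|r_1|+|r_2|\lesssim\varepsilon\langle y\rangle^{M+4}$.

Condition (D3) bounds $|h'/h|$ on $[-M,M]$. With (D4), this shows that $h\gtrsim1$ there and that $\int_{-\infty}^M\max(-h'/h,0)\,dy\lesssim1$. At $y_0=-M-M\log(1/\varepsilon)$, (D3) gives $\Psi(y_0)\lesssim\varepsilon\langle y_0\rangle^3$. Gronwall's inequality applied to (4) from $y_0$ now gives

$$|w-\tilde w|\,\sigma^2\lesssim\bar\varepsilon\quad\text{on }[-M,M],$$

with $k=M+7$.

We have $\sigma\ge\max(|w-\tilde w|,|w|)$. By (2) and (A5), $|b-\tilde b|\lesssim|w-\tilde w|+\varepsilon$. This proves the claim in each direction, with uniform constants. For fixed $y$, apply it to an orthonormal basis whose vectors all have inner product $\|w\|/\sqrt d$ with the vector $w(0,y)$. ∎

**Proof of Theorem 3.** Part (i) follows from the definition of $c_n(\theta)$, conditionally on the covariates.

For (ii), rectangles select at most $(n+1)^{2d}$ subsets of the design. For each subset and each $\delta$, the empirical and expected sums in $D_n$ are monotone in $y$, and the latter is continuous. Their maximal difference is therefore within $1/n$ of the maximum over $n+1$ points of $[-\infty,\infty]$ determined by the design and $\theta$. Hoeffding's inequality and a union bound give

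$$P_\theta\{D_n(\theta)>t_n\mid Z_1,\ldots,Z_n\}\le1/n,\qquad t_n=c_d\sqrt{\log n/n},$$

where $c_d$ depends only on $d$. For large $n$, this also gives $c_n(\tilde\theta)\le t_n$ for all $\tilde\theta\in\Theta$.

On the event $D_n(\theta)\le t_n$, every $\tilde\theta\in\mathcal C_n\cup\{\hat\theta\}$ thus satisfies

$$\sup_{R,y}\Big|\frac1n\sum_{i:Z_i\in R}G(Z_i,y)\Big|\le3t_n,\qquad G=F_\delta-\tilde F_\delta. \tag{A6}$$

Fix an integer $k>2$, and put $\eta=t_n^{1/(k+d)}$ and $Q=[0,\eta]^d$. By equivalence of norms on polynomials, $Q$ can be divided into a number of equal subcubes, depending only on $k$ and $d$, with the following property. Every polynomial $P$ of degree below $k$ has constant sign and satisfies $|P|\ge\frac12\max_Q|P|$ on some subcube. With probability tending to one, every subcube contains at least a constant times $n\eta^d$ design points.

For fixed $y$, let $P$ be the Taylor polynomial of $G(\cdot,y)$ of degree $k-1$ at zero. By (D2), its remainder on $Q$ is $O(\eta^k)$. Applying (A6) to the appropriate subcube gives

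$$\max_Q|P|\lesssim\eta^k+t_n\eta^{-d}\lesssim\eta^k.$$

Hence $|G|\lesssim\eta^k$ on $Q\times\mathbb R$.

The Taylor polynomial of $G$ in all $d+1$ variables at $(0,y)$ is then $O(\eta^k)$ on $Q\times[y,y+\eta]$. By equivalence of norms again, its coefficients of order at most two are $O(\eta^{k-2})$. Lemma 3 therefore applies with $\varepsilon$ a constant multiple of $t_n^{(k-2)/(k+d)}$. Choosing $k$ large proves (5). The power statement follows by applying (5) with $\zeta/2$. ∎

The lower bound needs a way to turn two families of lines and an observed survival function into a model.

**Lemma 4.** *Let $b_0>g_0$ be bounded smooth functions on $\mathbb R$ with $|b_0'|,|g_0'|\le1/6$. On the strip $|z|\le3$, define $t(z,y)$ and $c(z,y)$ by*

$$y=t+zb_0(t)=c+zg_0(c),$$

*and put $b=b_0(t)$, $g=g_0(c)$ and $w=b-g$. Then $w>0$. Let $S$ be smooth on the strip, with $S(0,\cdot)$ a survival function. Define*

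$$f=-S',\quad f_1=\frac{S_z-gf}{w},\quad f_0=f-f_1,\quad \kappa=-\frac{\partial_zf_1+(f_1b)'}{w}. \tag{A7}$$

*If $f_0,f_1,\kappa>0$, then some member of $\mathcal M$ on $(-2,2)$, with both ranges equal to $\mathbb R$, has slopes $b,g$ and sub-densities $f_0,f_1$.*

**Proof.** If $w$ vanished at a point, the two lines through it would coincide, contradicting $b_0>g_0$. Thus $w>0$ by continuity.

The map $(z,y)\mapsto(t,c)$ is injective, since distinct lines meet at most once. It is proper and has Jacobian $-wt'c'\ne0$. Its image is a closed band around the diagonal, within a bounded distance of it. The horizontal and vertical sections of the band are intervals.

Write $S=H(t,c)$ on this band. The calculation in Lemma 1 gives

$$f_1=-H_1t',\qquad f_0=-H_2c',\qquad \kappa=H_{12}t'c'.$$

Hence $H_1,H_2<0<H_{12}$.

Let $\chi(z)\in[0,1]$ be smooth, equal to one for $|z|\le2$ and zero for $|z|\ge5/2$. Regard it as a function of $(t,c)$, extended by zero outside the band. If $c^*(t)$ is the upper end of the section at $t$, then

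$$a_1(t):=f_1(0,t)-\int_t^\infty\chi H_{12}\,dc\ \ge\ -H_1\{t,c^*(t)\}>0.$$

On $\{c\ge t\}$, define

$$k(t,c)=\chi H_{12}+a_1(t)\,\frac{(1-\chi)\exp(t-c)}{\int_t^\infty\{1-\chi(t,s)\}\exp(t-s)\,ds}.$$

Define $k$ symmetrically on $\{t\ge c\}$, using $f_0$. Then $k$ is smooth and positive, and

$$\int_t^\infty k\,dc=f_1(0,t),\qquad \int_c^\infty k\,dt=f_0(0,c).$$

So $k$ is a probability density. The denominators are bounded away from zero, and $k$ has product form on each side of the band. Its margins and its survival function $H^*$ are therefore smooth.

The first derivatives of $H^*$ and $H$ agree on the diagonal, and their mixed derivatives agree where $|z|\le2$. Hence their first derivatives agree there too. Draw $(T_0,C_0)$ from $k$, and set $T=T_0+zb_0(T_0)$ and $C=C_0+zg_0(C_0)$. Both transformations have positive derivative, so this is the required model. ∎

**Proof of Theorem 4.** We may take $d=1$, using one covariate in $J$ and giving all others zero coefficients.

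*Step 1: The lines.* Put $L=(\log n)/6$ and $\omega=\exp(-\sqrt L)$. Fix smooth functions with values in $[0,1]$ as follows:

- $\chi_0=1$ on $(-\infty,-1/2]$ and $\chi_0=0$ on $[0,\infty)$;
- $\chi_1=0$ on $(-\infty,1]$ and $\chi_1=1$ on $[2,\infty)$;
- $\rho=0$ on $(-\infty,3]$ and $\rho=1$ on $[4,\infty)$.

Define

$$p=\omega\exp(-L\rho),\qquad q=\omega^2\exp(-3L+2L\rho),$$

so that $qp^2$ is constant. In Lemma 4, use

$$(b_0,g_0)=(0,-p),\qquad (\tilde b_0,\tilde g_0)=(-\chi_1q,\ -p+\chi_1q).$$

Call a function *negligible* if it and each of its partial derivatives are uniformly $O(\omega L^k)$, where $k$ may depend on the derivative. Every such bound tends to zero. Write $F\approx G$ if $F/G-1$ is negligible. The functions $p$, $q$ and $q/p$ are negligible, so both pairs satisfy the conditions on $b_0,g_0$ in Lemma 4 for large $n$.

If $\phi$ is negligible and $t+z\phi(t)=y$, implicit differentiation shows that $t-y$ is negligible. Consequently $p(t)\approx p(y)$ and $q(t)\approx q(y)$. On $\{y\ge9/4\}$ this yields

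$$w\approx p,\qquad \tilde w\approx p,\qquad b-\tilde b\approx q,\qquad \tilde g-g\approx q. \tag{A8}$$

For the last relation, interpolate the initial slopes by $\phi_\lambda=-p+\lambda q$, $0\le\lambda\le1$, and let $t_\lambda$ be the corresponding intercept. The slope at $(z,y)$ has $\lambda$-derivative

$$\frac{q(t_\lambda)}{1+z\phi_\lambda'(t_\lambda)}\approx q(y),$$

uniformly in $\lambda$. Integrating over $\lambda$ gives the relation.

*Step 2: A common survival function.* Put $\pi_*=1/2$ for $y\le5/2$, and

$$\pi_*=\frac{\tilde g-g}{(b-\tilde b)+(\tilde g-g)}\qquad\text{for }y\ge5/2.$$

The two formulas agree for $9/4\le y\le11/4$, where all four slopes are constant. By (A8), $\pi_*-1/2$ is negligible.

Let $m_*=\pi_*b+(1-\pi_*)g$. This function is negligible and equals $-\omega/2$ for $y\le11/4$. Solve $\xi_z+m_*\xi'=0$ with $\xi(0,y)=y$. Differentiating the flow of $m_*$ shows that $\xi-y$ is negligible. Also $\xi=y+\omega z/2$ for $y\le5/2$.

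Let $S_0(y)=1/\{1+\exp(y+1)\}$ and $\psi=-S_0'$. Then $\psi'/\psi=-\tanh\{(y+1)/2\}$, which is bounded together with all its derivatives. In both models, use

$$S(z,y)=S_0(\xi)-\tfrac14\omega^2z^2\chi_0(\xi)\psi(\xi).$$

Define $f_\delta,\kappa$ and $\tilde f_\delta,\tilde\kappa$ by (A7).

*Step 3: Positivity for $y\le5/2$.* Here $b=0$ and $g=-\omega$. In the coordinates $(z,\xi)$, (A7) reads $f_1=f/2+S_z/\omega$ and $\kappa=S_{\xi\xi}/4-S_{zz}/\omega^2$. Thus $f_\delta\approx\psi/2$ and

$$\kappa=\tfrac14\psi(\xi)\big[\tanh\{(\xi+1)/2\}+2\chi_0(\xi)+O(\omega^2)\big]>0,$$

because the first two terms in the bracket sum to at least $\tanh(1/4)$.

The two constructions coincide for $y\le1/2$. For $1/2\le y\le5/2$, their slopes differ by $O\{\omega^2\exp(-3L)\}$, together with all derivatives. On this region,

$$\tilde f_1-f_1=\frac{f_1(b-\tilde b)+f_0(g-\tilde g)}{\tilde w}=O\{\omega\exp(-3L)\}, \tag{A9}$$

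again with all derivatives. Hence $\tilde\kappa-\kappa=O\{\exp(-3L)\}$. Since $\kappa$ is bounded away from zero on this region, $\tilde\kappa>0$ for large $n$.

*Step 4: Positivity for $y\ge5/2$.* Here $S_z=m_*f$, and by construction $m_*=\pi_*\tilde b+(1-\pi_*)\tilde g$ as well. Thus $f_1=\tilde f_1=\pi_*f$, and $f_\delta=\tilde f_\delta\approx\psi/2$.

Both constructions satisfy (A1) and (A2), so they satisfy (3) with the same $h,A,B$. Solving (A3) with $r_1=r_2=0$ gives

$$\frac\kappa h=-\frac{(he)'}{he}-\frac{s'}w,\qquad \frac{\tilde\kappa}h=-\frac{(he)'}{he}-\frac{s'}{\tilde w},$$

where $e=w-\tilde w$ and $s=w+\tilde w$. By (A8), $e\approx2q$ and $s\approx2p$, while $h\approx\psi/4$. Since $p'/p=O(L)$ and $qp^2$ is constant, both ratios equal

$$-\frac{\psi'}\psi-\frac{q'}q-2\frac{p'}p+o(1)=\tanh\{(y+1)/2\}+o(1),$$

uniformly on this region. They are positive for large $n$.

*Step 5: Conclusion.* Lemma 4 now supplies $\theta_n$ and $\tilde\theta_n$. Throughout the strip, $f_\delta\approx\psi/2$ and $\tilde f_\delta\approx\psi/2$. Every derivative of these sub-densities is therefore bounded by a constant multiple of $\psi$, uniformly in large $n$. In both models, $h'/h=\psi'/\psi+o(1)$ is positive for $y\le-5$. Thus (D1)–(D4) hold for some fixed constants with $M\ge5$, and for all larger ones.

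The observed densities differ only for $1/2\le y\le5/2$. By (A9), the chi-square divergence for one observation is

$$O\{\omega^2\exp(-6L)\}=O(\omega^2/n).$$

The divergence for $n$ observations, and hence their total variation distance, tends to zero. Finally, $b\equiv0$, whereas

$$|\tilde b(0,4)|=\omega^2\exp(-L)=n^{-1/6}\exp(-2\sqrt L)\ge n^{-1/6}\exp(-\sqrt{\log n}).\qquad∎$$
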